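\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Aob}{A_{\mathrm{ob}}}
\newcommand{\Aad}{A_{\mathrm{ad}}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Small Regret at the Origin\\ in Unconstrained Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization over $\R^n$ when the decision maker sees one cost value per round. Tatarenko and Kamgarpour proposed a parameter-free algorithm whose regret bound after $T$ rounds is of order $n^{2/3}T^{2/3}$ even when the comparator is the origin. With gradient feedback, the regret against the origin can be kept constant. We determine how far it can be lowered with one-point feedback, and at what price. The costs are Lipschitz, smooth, radially increasing outside the unit ball, and bounded at the origin, and the algorithm knows $T$ and the constants. Up to powers of $\log T$, we find the least $A$ for which the expected regret can be at most $B+A\|u\|$ against every comparator $u$. Suppose that the constants equal one, $T\ge n^2$, and $B$ is at most a small multiple of $\min\{(nT)^{2/3},n^{3/2}\sqrt{T/\log T}\}$. For oblivious costs the answer is $T\min\{1,\sqrt{n/B}\}$ when $B\le\sqrt T$, then $\sqrt n\,T^{3/4}$ until $B=n\sqrt T$, and $nT/\sqrt B$ afterwards. For adaptively chosen costs it is $T\min\{1,n/\sqrt B\}$ throughout.
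\end{abstract}

\section{Introduction}\label{sec:intro}

In bandit online optimization a decision maker repeatedly chooses an action and is told only the value of the current convex cost at that action. Her regret is her total cost minus that of a fixed comparator. When the action space is all of $\R^n$, a regret guarantee is a function of the comparator. Its value at the origin has a special meaning: it is the most she can expect to lose by learning, compared with keeping the default action.

On bounded action spaces the dependence of the regret on the horizon $T$ and the dimension $n$ has been studied closely. Gradient descent with one-point estimates has regret of order $T^{3/4}$ \cite{FKM}, and smoothness lowers the exponent to $2/3$ \cite{ST}. The exponent $2/3$ cannot be improved using only bias and variance bounds on the estimates \cite{Hu}. Other methods reach $\sqrt T$ \cite{BLE}, most recently with the rate $\tilde O(n^{3/2}\sqrt T)$ \cite{BJLR}.\footnote{The notation $\tilde O$ hides logarithmic factors.} The lower bound $n\sqrt T$ of \cite{Shamir} was raised to $n^{4/3}\sqrt T$ for long horizons in \cite{RH}. For a fixed smooth cost observed with noise, the query bounds of \cite{ODG} correspond to regret of order $n^{2/3}T^{2/3}$ for horizons between $n^2$ and $n^{7/2}$. That paper also reports preprints by mt0-svg and by Peng and Wu which show that $n^{3/2}\sqrt T$ is optimal, up to logarithms, for changing costs and long horizons.

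In unconstrained spaces one looks for guarantees of the form $B+A\|u\|$, where $u$ is the comparator. With gradient feedback, parameter-free methods have $B=O(1)$ and $A=\tilde O(\sqrt T)$ \cite{MO,CO}, even if the gradients are noisy \cite{JO}. Tatarenko and Kamgarpour \cite{TK} brought this line of work to one-point feedback. For smooth Lipschitz costs that increase radially outside a ball, they state a bound of order $(1+\|u\|^2)n^{2/3}T^{2/3}$. Unlike the first-order bounds, it is of the same order at the origin as on the unit sphere. Van der Hoeven, Cutkosky and Luo \cite{HCL} obtain $B=\tilde O(1)$ with the same rate on the unit sphere, but they assume that the cost of the origin is known in every round. This is automatic for linear costs, for which see also \cite{JBIC}. With finitely many actions, Lattimore \cite{Lat} showed that favouring one action increases the regret against the others. We are not aware of such a result for the model of \cite{TK}.

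This paper determines the trade-off between $B$ and $A$ in that model, with bounded but unobserved costs at the origin. Take all regularity constants equal to one, let $T\ge n^2$, and let $B$ be at most a small multiple of $\min\{(nT)^{2/3},n^{3/2}\sqrt{T/\log T}\}$. Up to powers of $\log T$, the least attainable $A$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
 & $B\le n$ & $n\le B\le\sqrt T$ & $\sqrt T\le B\le n\sqrt T$ & $B\ge n\sqrt T$\\ \hline
oblivious costs & $T$ & $T\sqrt{n/B}$ & $\sqrt n\,T^{3/4}$ & $nT/\sqrt B$\\
adaptive costs & \multicolumn{4}{c}{$\min\{T,\ nT/\sqrt B\}$}
\end{tabular}
\end{center}
The theorems cover every smoothness constant $L\ge1$. They concern expected regret, and the matching algorithms use $T$ and the regularity constants. Three consequences stand out. First, constant regret at the origin forces a slope that is linear in $T$, so the extra assumption of \cite{HCL} cannot be dropped. Second, for oblivious costs $B$ can be lowered from $n\sqrt T$ to the dimension-free value $\sqrt T$ at only a polylogarithmic price. Third, adaptive costs remove this plateau, and the two slopes differ by a factor as large as $\sqrt n$.

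The two rows differ because testing is cheaper than estimation. Detecting a gradient of size $g$ at the origin costs about $n/g^2$ in regret, since one random direction suffices. Estimating it costs about $n^2/g^2$. We show that the first amount must always be paid. Against oblivious costs, our algorithm tests until a random threshold is crossed and only then starts to learn. The threshold is distributed so that the expected profit of early starts pays for a start that turns out to be useless. An adaptive adversary can cancel every such profit, and then the second amount must be paid as well.

The testing argument follows the pattern of \cite{Lat}, and the lower bound on the plateau is essentially that of \cite{Shamir}. For the last column we let the minimizer drift, as in non-stationary lower bounds \cite{BGZ}, and join it to the comparator by a valley that the queries miss. Convex hulls of a bowl and a distant point were used in \cite{BLS} to bound an information ratio from below. At its extreme our construction gives the rate $n^{3/2}\sqrt T$ up to a logarithm. We know the two preprints on that rate only through \cite{ODG}, and we claim no priority for the rate or for this construction.

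Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower bound and the algorithm for oblivious costs. Section~\ref{sec:adaptive} treats adaptive costs, and Section~\ref{sec:conclusion} concludes. Standard facts and the proofs of the technical lemmas are in the appendices.

\section{Online Optimization Problem}\label{sec:problem}

\subsection{Problem formulation}

In round $t=1,\dots,T$ the decision maker plays $x_t\in\R^n$ and observes the exact value $c_t(x_t)$. The list of past actions and values is the \emph{transcript}. An algorithm specifies the law of $x_t$ given the transcript. An \emph{oblivious} adversary fixes $c_1,\dots,c_T$ in advance. An \emph{adaptive} adversary may choose $c_t$, possibly at random, from the transcript of the first $t-1$ rounds. It does not see $x_t$ before doing so.

\begin{defin}
The regret against $u\in\R^n$ is $R_u(T)=\sum_{t=1}^T\big(c_t(x_t)-c_t(u)\big)$.
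\end{defin}

Norms are Euclidean, and $L\ge1$ is a fixed parameter. Both adversaries must respect the following conditions in every round.

\begin{assumption}\label{as:lip}
The function $c_t$ is convex and differentiable, and $\|\nabla c_t\|\le1$ on $\R^n$.
\end{assumption}
\begin{assumption}\label{as:smooth}
The map $\nabla c_t$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:out}
If $\|x\|>1$, then $\ip{x}{\nabla c_t(x)}>0$.
\end{assumption}
\begin{assumption}\label{as:zero}
The value at the origin satisfies $|c_t(0)|\le1$.
\end{assumption}

Assumptions~\ref{as:lip}--\ref{as:out} are those of \cite{TK}, with the gradient bound and the radius set to one. Assumption~\ref{as:zero} is not listed there, although the moment estimates of that paper use a bound of this kind. Remark~\ref{rem:offset} shows that one is needed.

\begin{rem}\label{rem:ball}
By Assumption~\ref{as:out}, $c_t(u/\|u\|)\le c_t(u)$ whenever $\|u\|>1$. It is therefore enough to bound the regret against comparators in the unit ball. In particular, always playing the origin gives $R_u(T)\le T\min\{1,\|u\|\}$. The actions themselves are never restricted.
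\end{rem}

\subsection{Attainable guarantees}

\begin{defin}
For $B>0$, let $\Aob(B)$ be the infimum of all $A\ge0$ for which some algorithm satisfies
\begin{equation}\label{eq:guarantee}
\E R_u(T)\le B+A\|u\|\qquad\text{for all }u\in\R^n
\end{equation}
against every oblivious adversary. Define $\Aad(B)$ in the same way for adaptive adversaries. The algorithm may depend on $n,T,L,B$.
\end{defin}

Put $\Lambda=\log(16T)$ and $B_0=\min\{B,\sqrt T\}$. The two rates in our results are
\begin{equation}\label{eq:rates}
\Phi(B)=\min\Big\{T,\ \frac{nT^{3/2}}{B},\ nT\sqrt{\frac LB}\Big\},
\qquad
F(B)=\min\Big\{\Phi(B),\ T\sqrt{\frac{Ln}{B_0}}\Big\}.
\end{equation}
The lower bounds hold for $B$ up to a constant multiple of
\begin{equation}\label{eq:Bbar}
\bar B=\min\Big\{T,\ \sqrt n\,T^{3/4},\ L^{1/3}(nT)^{2/3},\ n\sqrt{T\max\{1,n/\Lambda\}}\Big\}.
\end{equation}
The letter $C$ denotes positive universal constants, which may change from line to line. We also fix $\kappa=10^{-7}$.

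\section{Lower Bound for Oblivious Costs}\label{sec:lower}

\subsection{Costs that are hard to tell apart}

The feedback is exact, so the noise has to be part of the costs. Let $\xi_1,\xi_2,\dots$ be independent with density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. All our hard costs have the form $c_t=f_t+\xi_t$. The constant $\xi_t$ affects the observation and cancels in the regret.

An \emph{environment} $f=(f_t)$ is a rule that assigns a function $f_t$ to each transcript of length $t-1$. Fix an algorithm and a number of rounds $N$. Let $\Pr_f$ be the law of the transcript under the costs $f_t+\xi_t$, and set
\[
V(f,f')=\E_f\sum_{t=1}^N\big(f_t(x_t)-f'_t(x_t)\big)^2 .
\]
Let $\Theta=\{\pm n^{-1/2}\}^n$, and let $\theta^{(i)}$ be $\theta\in\Theta$ with its $i$th sign reversed.

\begin{lem}\label{lem:info}
The following statements hold.
\begin{enumerate}
\item For every set $\mathcal E$ of transcripts, $\Pr_f(\mathcal E)\le\Pr_{f'}(\mathcal E)+10^4\,V(f,f')+0.04$.
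\item Let environments $f^\theta$ satisfy $\frac1n\sum_iV(f^\theta,f^{\theta^{(i)}})\le20\kappa$ for every $\theta\in\Theta$. For each $i$, let $z_i$ be a real function of the transcript and of $(\theta_k)_{k\ne i}$. If $\theta$ is uniform on $\Theta$ and the environment is $f^\theta$, then the fraction $q$ of indices with $\theta_iz_i\le0$ satisfies $\E q\ge0.45$.
\end{enumerate}
\end{lem}

Next we describe the shape of the costs. Given a height $\eps>0$, define a slope $a$, a width $w$ and a bowl $h$ by
\begin{equation}\label{eq:h}
a=\min\{1,\sqrt{L\eps}\},\qquad w=\frac\eps a=\max\Big\{\eps,\sqrt{\frac\eps L}\Big\},\qquad
h(x)=a\Big(\sqrt{w^2+\|x\|^2}-w\Big).
\end{equation}
Thus $aw=\eps$ and $a/w\le L$. For $p,u\in\R^n$, the bowl centred at $p$ with a valley leading to $u$ is
\[
h_{p,u}(x)=\min_{0\le\lambda\le1}\Big\{h\big(x-p-\lambda(u-p)\big)+\frac{\lambda\eps}{160}\Big\}.
\]

\begin{lem}\label{lem:shape}
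Let $\|p\|,\|u\|\le1$.
\begin{enumerate}
\item For every $s\ge w$, the function $a\sqrt{s^2+\|x-p\|^2}$ satisfies Assumptions~\ref{as:lip}--\ref{as:out}. So does $h_{p,u}$.
\item We have $0\le h_{p,u}(x)\le h(x-p)\le\|x-p\|$ and $h_{p,u}(u)\le\eps/160$.
\item If $\ip{\nabla h(x-p)}{u-p}\le\eps/160$, then $h_{p,u}(x)=h(x-p)$.
\end{enumerate}
\end{lem}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Derivation of the lower bound}

\begin{theorem}\label{th:lower}
There is a universal constant $\gamma>0$ such that, under Assumptions~\ref{as:lip}--\ref{as:zero}, for all $n,T,L\ge1$ and $0<B\le\gamma\bar B$,
\[
\Aob(B)\ge\gamma F(B).
\]
\end{theorem}

We use two families of costs. The first shows that an algorithm with small regret at the origin cannot notice a small displacement of the minimizer.

\begin{lem}\label{lem:test}
Let $\eps\le\kappa n/B$ and $w\le\frac12$. If \eqref{eq:guarantee} holds against oblivious adversaries, then $B+Aw\ge\eps T/10$.
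\end{lem}

\begin{proof}
For $\theta\in\Theta$ put
\begin{equation}\label{eq:D}
D_0(x)=\sqrt{2w^2+\|x\|^2},\qquad
D_\theta(x)=\sqrt{w^2+\|x-w\theta\|^2}=\sqrt{D_0(x)^2-2w\ip x\theta}.
\end{equation}
Consider the time-invariant environments $f^0=a(D_0-w)$ and $f^\theta=a(D_\theta-w)=h(\cdot-w\theta)$. Their values at the origin lie in $[0,\frac12]$. By Lemma~\ref{lem:shape}, the resulting costs satisfy all four assumptions.

We have $|f^0(x)-f^\theta(x)|\le2\eps|\ip x\theta|/D_0(x)$. Since $D_0\ge\sqrt2w$, we also have
\[
f^0(x)-f^0(0)=\frac{a\|x\|^2}{D_0(x)+\sqrt2w}\ge\frac{\eps\|x\|^2}{2D_0(x)^2}.
\]
The average of $\ip x\theta^2$ over $\Theta$ is $\|x\|^2/n$. Hence the average of $V(f^0,f^\theta)$ over $\Theta$ is at most
\[
\frac{8\eps}{n}\,\E_{f^0}R_0(T)\le\frac{8\eps B}{n}\le8\kappa .
\]

Let $\mathcal E_\theta$ be the event $\sum_th(x_t-w\theta)\ge0.4\,\eps T$. The function $h$ is even and convex, so
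\[
h(x-w\theta)+h(x+w\theta)\ge2h(w\theta)=2(\sqrt2-1)\eps .
\]
Every transcript therefore lies in $\mathcal E_\theta$ or in $\mathcal E_{-\theta}$, and the average of $\Pr_{f^0}(\mathcal E_\theta)$ is at least $\frac12$. By Part~1 of Lemma~\ref{lem:info}, some $\theta$ has $\Pr_{f^\theta}(\mathcal E_\theta)\ge\frac14$. In that environment $R_{w\theta}(T)=\sum_th(x_t-w\theta)$ is nonnegative, so its expectation is at least $\eps T/10$.
\end{proof}

In the second family the centre of the bowl takes $M$ random steps, each too soon for the algorithm to have located the previous one. The valley makes the final centre a good comparator in every round.

\begin{lem}\label{lem:track}
Let $M\le T$ be a positive integer with $M=1$ or $M\le\kappa n/\Lambda$. Let $\eps\le\kappa n\sqrt{M/T}$ and $r:=4w\sqrt M\le\frac12$. If \eqref{eq:guarantee} holds against oblivious adversaries, then $B+Ar\ge\eps T/160$.
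\end{lem}

\begin{proof}
Split the rounds into $M$ consecutive stages of length at most $2T/M$. Draw $\theta^1,\dots,\theta^M$ independently and uniformly from $\Theta$. Put $p_0=0$, $p_j=p_{j-1}+w\theta^j$ and $u=p_M$. We compare two runs of the algorithm that share these vectors, the variables $\xi_t$, and the random seed. In stage $j$, the \emph{plain run} has $f_t=h(\cdot-p_j)$ and the \emph{true run} has $f_t=h_{p_j,u}$.

\emph{Step 1: the plain run is costly.} Fix $j$ and $\theta^1,\dots,\theta^{j-1}$. Consider the transcript up to the end of stage $j$, with $\theta=\theta^j$ as the parameter. For a query $x$ in stage $j$, write $y=x-p_{j-1}$. Then $h(x-p_j)=a(D_\theta(y)-w)$, with $D_\theta$ as in \eqref{eq:D}. We have $\|y\|\le w+\|y-w\theta\|\le\sqrt2D_\theta(y)$, and therefore
\[
a\,|D_\theta(y)-D_{\theta^{(i)}}(y)|=\frac{4\eps|y_i|}{\sqrt n\,\big(D_\theta(y)+D_{\theta^{(i)}}(y)\big)}\le\frac{\sqrt8\,\eps\,|y_i|}{\sqrt n\,\|y\|}.
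\]
The difference is zero if $y=0$. Squaring and summing gives
\[
\frac1n\sum_iV(f^\theta,f^{\theta^{(i)}})\le\frac{2T}{M}\cdot\frac{8\eps^2}{n^2}\le16\kappa^2 .
\]
For a round $t$ of stage $j$, let $q_t$ be the fraction of indices with $\theta_i(x_t-p_{j-1})_i\le0$. Part~2 of Lemma~\ref{lem:info} gives $\E q_t\ge0.45$. Moreover, $\|x_t-p_j\|^2\ge w^2q_t$, so
\[
h(x_t-p_j)\ge\eps\big(\sqrt{1+q_t}-1\big)\ge0.4\,\eps q_t .
\]
The variable $\frac1T\sum_tq_t$ lies in $[0,1]$ and has mean at least $0.45$. It is thus at least $\frac14$ with probability at least $\frac14$. On that event $\sum_tf_t(x_t)\ge\eps T/10$ in the plain run.

\emph{Step 2: the two runs usually coincide.} They are identical if $M=1$. Otherwise, take a round $t$ of stage $j$ in the plain run. The vector $\nabla h(x_t-p_j)$ has norm at most $a$ and is independent of $u-p_j=w\sum_{k>j}\theta^k$. Hoeffding's inequality gives
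\[
\Pr\Big\{\ip{\nabla h(x_t-p_j)}{u-p_j}>\frac\eps{160}\Big\}\le\exp\Big(-\frac{n}{2\cdot160^2M}\Big)\le\frac1{16T}.
\]
With probability at least $\frac{15}{16}$ this happens in no round. In that case, Part~3 of Lemma~\ref{lem:shape} and induction on $t$ show that the two runs have the same actions and values.

\emph{Step 3: the regret in the true run.} Let $\mathcal H$ be the event $\max_j\|p_j\|\le r$. Since $\E\|p_M\|^2=Mw^2$, Doob's inequality gives $\Pr(\mathcal H)\ge\frac{15}{16}$. On $\mathcal H$ the true costs form an oblivious sequence satisfying all four assumptions, and $\|u\|\le r$. With probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$, the event $\mathcal H$ occurs and the true run has $\sum_tf_t(x_t)\ge\eps T/10$. Since $f_t\ge0$ and $f_t(u)\le\eps/160$, we obtain
\[
B+Ar\ge\E\{R_u(T)\mid\mathcal H\}\ge\frac{\eps T}{80}-\frac{\eps T}{160}.\qedhere
\]
\end{proof}

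\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that \eqref{eq:guarantee} holds. We choose $\eps$ so that the regret given by the lemmas is at least $2B$. Half of that regret must then be covered by the slope $A$. Put
\[
\eps_0=\kappa\min\{1,n/B_0\},\qquad \eps=\max\{\eps_0,\,320B/T\}.
\]
If $\eps=\eps_0$, let $M=1$. Then either $\eps\le\kappa n/B$, and we use Lemma~\ref{lem:test}, or $\eps\le\kappa n/\sqrt T$, and we use Lemma~\ref{lem:track}. If $\eps>\eps_0$, let $M=\lceil\eps^2T/(\kappa n)^2\rceil$ and use Lemma~\ref{lem:track}. Subject to the remaining hypotheses, which we check below, every case gives $B+4Aw\sqrt M\ge\eps T/160$. As $B\le\eps T/320$, it follows that
\begin{equation}\label{eq:A}
A\ge\frac{aT}{1280\sqrt M}.
\end{equation}

Suppose that $M=1$. Since $B\le\gamma T$, we have $\eps\le\frac1{64}$ for small $\gamma$. Hence $4w\le\frac12$ and the lemmas apply. Using $\eps\ge\eps_0$ and $L\ge1$ in \eqref{eq:A}, we get
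\[
A\ge\frac TC\min\big\{1,\sqrt{Ln/B_0}\big\}\ge\frac{F(B)}C .
\]

Suppose that $M\ge2$. Then $\eps=320B/T$ and $M\le CB^2/(n^2T)$. By \eqref{eq:Bbar} and $B\le\gamma\bar B$,
\[
M\le C\gamma^2\min\big\{T,\max\{1,n/\Lambda\}\big\},\qquad
4w\sqrt M\le C\max\Big\{\frac{B^2}{nT^{3/2}},\frac{B^{3/2}}{nT\sqrt L}\Big\}\le C\gamma^{3/2}.
\]
For small $\gamma$ these bounds give $M\le T$, $M\le\kappa n/\Lambda$ and $r\le\frac12$, so Lemma~\ref{lem:track} applies. Now \eqref{eq:A} yields
\[
A\ge\frac{nT^{3/2}}{CB}\min\big\{1,\sqrt{LB/T}\big\}\ge\frac{\Phi(B)}C\ge\frac{F(B)}C.\qedhere
\]
\end{proof}

\begin{rem}
Inspection of \eqref{eq:rates} shows that $F(B)\ge\bar B$ for $B\le\bar B$. Every guarantee \eqref{eq:guarantee} therefore has $\max\{A,B\}\ge\gamma\bar B$. If $L=1$ and $n^2\le T\le n^5/\Lambda^3$, then $\bar B=(nT)^{2/3}$. In this range no algorithm improves on the rate stated in \cite{TK} by more than a constant factor.
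\end{rem}

\begin{rem}\label{rem:offset}
Without Assumption~\ref{as:zero}, the adversary may multiply each $\xi_t$ by $\sqrt T$. This divides $V$ by $T$ in Lemma~\ref{lem:info}. Lemma~\ref{lem:track} then holds with $M=1$ and $\eps=\kappa$, and the regret is linear in $T$.
\end{rem}

\section{A Matching Online Optimization Algorithm}\label{sec:upper}

\subsection{One-point estimates and a waiting rule}

The algorithm has a learning procedure and a rule that decides when to start it. The learning procedure is assembled from known parts: the estimator of \cite{FKM}, the separation of scale and direction of \cite{CO}, and the multiplicative update of \cite{EKMW,SNL} for the scale.

Fix a budget $0<W\le T$. If $\Phi(W)=T$, the procedure always plays the origin. Otherwise, put
\[
\delta=\max\Big\{\frac W{4T},\sqrt{\frac W{2LT}}\Big\},\qquad G=\frac{3n}\delta,\qquad\eta=\frac1{2G\sqrt T}.
\]
Start from $z_1=0$ and $\omega_1=1/(48T)$. In round $t$, draw $v_t$ uniformly from the unit sphere and set
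\begin{equation}\label{eq:base}
\begin{aligned}
\mu_t&=\frac{\omega_t}{1+\omega_t}\,z_t, & x_t&=\mu_t+\delta v_t, \qquad g_t=\frac n\delta\,c_t(x_t)v_t,\\
z_{t+1}&=\Pi(z_t-2\eta g_t), & \omega_{t+1}&=\omega_t\big(1-\eta\ip{g_t}{z_t}\big),
\end{aligned}
\end{equation}
where $\Pi$ is the projection onto the unit ball.

\begin{lem}\label{lem:base}
Run the learning procedure for $N\le T$ rounds against an adaptive adversary. Then $\E R_u(N)\le W+60\Lambda\Phi(W)\|u\|$ for all $u\in\R^n$.
\end{lem}

The proof is in Appendix~\ref{app:proofs}. With $W=B$, this lemma is enough when $F(B)=\Phi(B)$. Suppose now that $F(B)<\Phi(B)$, and abbreviate $F=F(B)=T\sqrt{Ln/B_0}$. Since $F<T$, we have $1\le Ln<B_0\le\sqrt T$. Set
\[
W=n\sqrt T<T,\qquad \sigma=\sqrt{\frac{B_0}{LT}},\qquad H=250\Lambda^{3/2}F,\qquad m=\lceil\log_2(4T+1)\rceil\le2\Lambda .
\]
The algorithm proceeds as follows.
\begin{enumerate}
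\item Independently draw a uniform unit vector $e$, uniform signs $s_1,\dots,s_T$, and a level $J\in\{1,\dots,m\}$ with $\Pr\{J=j\}=\pi_j:=2^{j-1}/(2^m-1)$.
\item Play $x_t=\sigma s_te$ and compute
\[
Y_t=\frac{\sqrt n}{\sigma}\sum_{k=1}^ts_k\,c_k(\sigma s_ke).
\]
Stop after the first round in which $|Y_t|\ge JH$.
\item In the remaining rounds, run the learning procedure with budget $W$ and fresh randomness.
\end{enumerate}
The budget $W$ may be much larger than $B$. The proof shows that, with high probability, starting the learning procedure is unprofitable at no more than one level. The profit at the level just below it covers that loss.

\subsection{Derivation of the regret bound}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:lip}--\ref{as:zero}, for all $n,T,L\ge1$ and $B>0$,
\[
\Aob(B)\le C\Lambda^{7/2}F(B).
\]
\end{theorem}

\begin{proof}
Remark~\ref{rem:ball} settles the case $B\ge T$. For $B<T$, Lemma~\ref{lem:base} settles the case $F(B)=\Phi(B)$. Otherwise we use the algorithm above. We first describe what $Y_t$ measures, and then bound the regret of the waiting phase and of the learning phase separately. We will use
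\begin{equation}\label{eq:scales}
\Phi(W)\le\sqrt{LWT}=\sqrt{Ln}\,T^{3/4}\le F,\qquad \frac{\sqrt{nT}}\sigma=F,\qquad \sqrt n\,L\sigma T=\frac{B_0}{\sqrt T}F\le F .
\end{equation}

\emph{Step 1: the statistic.} The sums $S_t=\sum_{k\le t}\nabla c_k(0)$ are deterministic, because the adversary is oblivious. The formula for $Y_t$ makes sense for every $0\le t\le T$, whether or not the algorithm has stopped. By Assumption~\ref{as:smooth} and \eqref{eq:scales},
\[
\Big|Y_t-\sqrt n\ip e{S_t}-\frac{\sqrt n}\sigma\sum_{k\le t}s_kc_k(0)\Big|\le\frac F2 .
\]
Let $\mathcal G$ be the event that, for all $t\le T$,
\begin{equation}\label{eq:good}
|Y_t-\sqrt n\ip e{S_t}|\le3\sqrt\Lambda F,\qquad \sqrt n\,|\ip e{S_T-S_t}|\le2\sqrt\Lambda\,\|S_T-S_t\| .
\end{equation}
Facts 1 and 2 of Appendix~\ref{app:support} give $\Pr(\mathcal G^c)\le4T\exp(-2\Lambda)=1/(64T)$. Let $\tau_j$ be the first $t$ with $|Y_t|\ge jH$, or $T$ if there is none. The waiting phase ends at $\tau=\tau_J$.

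\emph{Step 2: the waiting phase.} By smoothness, $c_t(x_t)-c_t(0)\le\sigma s_t\ip{\nabla c_t(0)}e+L\sigma^2/2$ for $t\le\tau$. The event $\{t\le\tau\}$ is determined by $e$, $J$ and $s_1,\dots,s_{t-1}$, so the linear terms contribute zero in expectation. By convexity, $\sum_{t\le\tau}(c_t(0)-c_t(u))\le\|S_\tau\|\|u\|$. Hence
\begin{equation}\label{eq:phase1}
\E R_u(\tau)\le\frac{B_0}2+\|u\|\,\E\|S_\tau\| .
\end{equation}
For $y\ge1$, let $t_y$ be the first time at which $\|S_t\|\ge y$, if there is one. This time is deterministic. If $\|S_{\tau-1}\|\ge y$, then $t_y<\tau$ and so $|Y_{t_y}|<mH$. On $\mathcal G$ this implies $\sqrt n|\ip e{S_{t_y}}|\le2mH$, which by Fact~2 has probability at most $2mH/y$. Since $\|S_\tau\|\le1+\|S_{\tau-1}\|$ and $\|S_{\tau-1}\|\le T$,
\begin{equation}\label{eq:Stau}
\E\|S_\tau\|\le2+\int_1^T\frac{2mH}y\,dy+T\Pr(\mathcal G^c)\le C\Lambda^{7/2}F .
\end{equation}

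\emph{Step 3: the learning phase.} Put $A_1=60\Lambda F$ and define
\[
d_j=\max\{0,\|S_T-S_{\tau_j}\|-A_1\},\qquad
\psi_j=\begin{cases}W-d_j^2/(4LT),&\tau_j<T,\\0,&\tau_j=T.\end{cases}
\]
Condition on $e$, $J$ and the signs. Let $\rho(u)$ be the conditional expected regret against $u$ over the rounds after $\tau$. By Lemma~\ref{lem:base} and \eqref{eq:scales},
\begin{equation}\label{eq:rho1}
\rho(u)\le W+A_1\|u\|\qquad\text{for all }u.
\end{equation}
Suppose that $\tau<T$, and write $S=S_T-S_\tau$. Let $v$ be the vector of length $d_J/(LT)$ in the direction of $-S$. Using smoothness for $v$ and convexity for $u$, we get
\begin{align*}
\rho(u)&=\rho(v)+\sum_{t>\tau}\big(c_t(v)-c_t(0)\big)+\sum_{t>\tau}\big(c_t(0)-c_t(u)\big)\\
&\le W+A_1\|v\|-\|S\|\|v\|+\frac{LT}2\|v\|^2+\|S\|\|u\|\\
&\le W-\frac{d_J^2}{2LT}+(A_1+d_J)\|u\| .
\end{align*}
Since $d_J\|u\|\le d_J^2/(4LT)+LT\|u\|^2$, it follows that
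\begin{equation}\label{eq:rho2}
\rho(u)\le\psi_J+A_1\|u\|+LT\|u\|^2 .
\end{equation}
This also holds when $\tau=T$, because then $\rho(u)=0$.

\emph{Step 4: averaging over the level.} Call a level $j$ \emph{reached} if $\tau_j<T$. Call it \emph{bad} if it is reached and $\|S_T-S_{\tau_j}\|<A_1+4F$. A reached level that is not bad has $\psi_j\le W-4F^2/(LT)\le-3W$, by \eqref{eq:scales}.

We claim that on $\mathcal G$ at most one level is bad. The sequence $\sqrt n\ip e{S_t}$ has increments of size at most $\sqrt n\le F$. Applying the first inequality in \eqref{eq:good} at times $\tau_j-1$ and $\tau_j$ shows that every reached level satisfies
\[
\big|\sqrt n\,|\ip e{S_{\tau_j}}|-jH\big|\le4\sqrt\Lambda F .
\]
For distinct reached levels $i$ and $j$, the second inequality in \eqref{eq:good} then gives
\[
\|S_T-S_{\tau_i}\|+\|S_T-S_{\tau_j}\|\ge\frac{H-8\sqrt\Lambda F}{2\sqrt\Lambda}=(125\Lambda-4)F\ge2(A_1+4F),
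\]
where the last step uses $\Lambda\ge\log16$. This proves the claim.

If the bad level is $j\ge2$, then level $j-1$ is reached and not bad, so
\[
\pi_j\psi_j+\pi_{j-1}\psi_{j-1}\le\pi_{j-1}(2W-3W)<0 .
\]
If the bad level is $1$, its contribution is at most $\pi_1W\le\frac14$. All other levels contribute at most zero. Thus $\sum_j\pi_j\psi_j\le\frac14$ on $\mathcal G$, while outside $\mathcal G$ the sum is at most $W<T$. As $J$ is independent of $e$ and the signs, we conclude that $\E\psi_J\le\frac12\le B/2$.

Taking expectations in \eqref{eq:rho1} and \eqref{eq:rho2}, and using \eqref{eq:scales} once more, we find
\[
\E\rho(u)\le\frac B2+A_1\|u\|+\min\{W,LT\|u\|^2\}\le\frac B2+(A_1+F)\|u\| .
\]
Adding \eqref{eq:phase1} and inserting \eqref{eq:Stau} completes the proof.
\end{proof}

\begin{rem}
The range of $B$ in Theorem~\ref{th:lower} cannot be extended by more than logarithmic factors. Let $W$ be the least of the first three terms in \eqref{eq:Bbar}. Then $\Phi(W)\le W$, so Lemma~\ref{lem:base} and Remark~\ref{rem:ball} give $\Aob(61\Lambda W)=0$. The fourth term is, up to logarithms, the regret bound of \cite{BJLR}, applied on the unit ball.
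\end{rem}

\section{Adaptive Costs}\label{sec:adaptive}

The waiting rule relies on the fact that partial knowledge of the gradient earns a profit. An adaptive adversary can prevent this by keeping the gradient at the origin orthogonal to a suitable mean of the next action. Orthogonal play is familiar from full-information lower bounds \cite{ABRT,MO}. Here it forces the decision maker to pay for all her exploration out of $B$.

\begin{theorem}\label{th:adaptive}
Under Assumptions~\ref{as:lip}--\ref{as:zero}, we have $\Aad(B)\le60\Lambda\Phi(B)$ for all $n,T,L\ge1$ and $B>0$. There is a universal constant $\gamma'>0$ such that
\[
\Aad(B)\ge\gamma'\Phi(B)\qquad\text{whenever }0<B\le\gamma'\bar B .
\]
\end{theorem}

The main step is an analogue of Lemma~\ref{lem:test} in which $n/B$ is replaced by $n^2/B$. We keep the notation \eqref{eq:h}.

\begin{lem}\label{lem:adaptive}
Let $n\ge10$, $\eps\le\kappa n^2/B$ and $w\le1$. If \eqref{eq:guarantee} holds against adaptive adversaries, then $B+Aw/4\ge\eps T/96$.
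\end{lem}

\begin{proof}
For $\|\vartheta\|\le1$ define
\[
Q_\vartheta(x)=\sqrt{9w^2+\|x\|^2-2w\ip x\vartheta},\qquad
\phi_\vartheta(x)=a\big(Q_\vartheta(x)-3w\big),\qquad y(x)=\frac{x}{Q_0(x)} .
\]
Since $Q_\vartheta(x)^2=(9-\|\vartheta\|^2)w^2+\|x-w\vartheta\|^2$ and $\phi_\vartheta(0)=0$, the costs $\phi_\vartheta+\xi_t$ satisfy all four assumptions, by Lemma~\ref{lem:shape}.

Write $Q_\vartheta=Q_0\sqrt{1-s}$, where $s=2w\ip x\vartheta/Q_0^2$ satisfies $|s|\le\frac13$. From $\sqrt{1-s}\ge1-s/2-s^2/2$ and $Q_0\ge3w$ we obtain
\[
Q_\vartheta\ge Q_0-w\ip y\vartheta-\tfrac23w\|y\|^2,\qquad
Q_0-3w=\frac{\|x\|^2}{Q_0+3w}\ge\tfrac32w\|y\|^2 .
\]
Therefore
\begin{equation}\label{eq:phi1}
\phi_\vartheta(x)\ge\frac\eps2\|y(x)\|^2-\eps\ip{y(x)}\vartheta .
\end{equation}
Moreover, $Q_\vartheta^2\ge\frac23Q_0^2$, which gives
\begin{equation}\label{eq:phi2}
\big(\phi_\vartheta(x)-\phi_{\vartheta'}(x)\big)^2=\frac{4\eps^2\ip x{\vartheta-\vartheta'}^2}{(Q_\vartheta+Q_{\vartheta'})^2}\le\frac32\,\eps^2\ip{y(x)}{\vartheta-\vartheta'}^2 .
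\end{equation}

Let $y_t=y(x_t)$, so that $\|y_t\|\le1$. The mean of $y_t$ given the past transcript is determined by the algorithm and that transcript. Let $b_t$ be this mean scaled to unit length, or $b_t=0$ if the mean vanishes, and put $P_t=I-b_tb_t^\top$. For $\theta\in\Theta$, consider the adaptive environment $f^\theta_t=\phi_{P_t\theta}$.

By construction, $\ip{y_t}{P_t\theta}$ has conditional mean zero. Hence \eqref{eq:phi1} gives, for every $\theta$,
\begin{equation}\label{eq:nogain}
0\le\frac\eps2\sum_t\E_{f^\theta}\|y_t\|^2\le\E_{f^\theta}R_0(T)\le B .
\end{equation}
We have $\ip{y_t}{P_t(\theta-\theta^{(i)})}^2=4(P_ty_t)_i^2/n$. Combining \eqref{eq:phi2} and \eqref{eq:nogain},
\[
\frac1n\sum_iV(f^\theta,f^{\theta^{(i)}})\le\frac{6\eps^2}{n^2}\sum_t\E_{f^\theta}\|y_t\|^2\le\frac{12\eps B}{n^2}\le12\kappa .
\]

It remains to show that the projections keep a constant part of $\theta$. Let $\theta$ be uniform on $\Theta$, fix $t$, and write $b=b_t$. Then
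\[
(P_t\theta)_i=\theta_i(1-b_i^2)-z_i,\qquad\text{where } z_i=b_i\sum_{k\ne i}\theta_kb_k .
\]
If $\theta_iz_i\le0$, then $(P_t\theta)_i^2\ge(1-2b_i^2)/n$. Part~2 of Lemma~\ref{lem:info} therefore yields $\E\|P_t\theta\|^2\ge0.45-2/n\ge\frac14$. For the comparator $u=w\theta/4$, concavity of the square root gives
\[
f^\theta_t(u)=\eps\Big(\sqrt{9+\tfrac1{16}-\tfrac12\|P_t\theta\|^2}-3\Big)\le\frac\eps6\Big(\frac1{16}-\frac12\|P_t\theta\|^2\Big).
\]
The right-hand side has mean at most $-\eps/96$. Finally, $R_u(T)=R_0(T)-\sum_tf^\theta_t(u)$, and $R_0(T)$ has nonnegative mean by \eqref{eq:nogain}. Thus some fixed $\theta$ has $\E_{f^\theta}R_u(T)\ge\eps T/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adaptive}]
The upper bound follows from Lemma~\ref{lem:base} with $W=B$, or from Remark~\ref{rem:ball} if $B>T$.

For the lower bound, observe from \eqref{eq:rates} that
\[
\frac{F(B)^2}{\Phi(B)^2}\ge\min\Big\{1,\frac B{nB_0}\Big\},\qquad\text{where }\frac B{nB_0}=\max\Big\{\frac1n,\frac B{n\sqrt T}\Big\}.
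\]
Since $\Aad\ge\Aob$, Theorem~\ref{th:lower} settles the cases $n<10$ and $B\ge\kappa n\sqrt T$. Otherwise, take $\eps=\kappa\min\{1,n^2/B\}$, so that $w\le1$. For small $\gamma'$, the bounds $B\le\gamma'T$ and $B<\kappa n\sqrt T$ imply $B\le\eps T/192$. Lemma~\ref{lem:adaptive} then gives
\[
A\ge\frac{aT}{48}\ge\frac TC\min\big\{1,n\sqrt{L/B}\big\}\ge\frac{\Phi(B)}C.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to powers of $\log T$, the trade-off between the expected regret at the origin and its growth with the norm of the comparator. The setting is that of \cite{TK}, with known constants and bounded values at the origin. For $B$ up to a constant multiple of $\bar B$, the optimal slope is $F(B)$ for oblivious costs and $\Phi(B)$ for adaptive costs. The lower bounds hold for all algorithms, and so also for those that do not know the constants. We have not determined the logarithmic factors. We also leave open whether the oblivious trade-off can be attained with high probability, or without knowledge of the constants.

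\appendix

\section{Supporting Theorems}\label{app:support}

We use the following standard facts.
\begin{enumerate}
\item (Hoeffding.) For independent uniform signs $s_k$, reals $\beta_k$ and $y>0$, we have $\Pr\{\sum_ks_k\beta_k\ge y\}\le\exp(-y^2/(2\sum_k\beta_k^2))$.
\item If $e$ is uniform on the unit sphere of $\R^n$, $\|v\|=1$ and $y>0$, then
\[
\Pr\{\sqrt n|\ip ev|\ge y\}\le2\exp(-y^2/2),\qquad\Pr\{\sqrt n|\ip ev|\le y\}\le y .
\]
\item (Doob.) A square-integrable martingale $(p_j)$ in $\R^n$ satisfies $\Pr\{\max_{j\le M}\|p_j\|\ge r\}\le\E\|p_M\|^2/r^2$.
\item If two laws have affinity $\alpha=\int\sqrt{dP\,dP'}$, their total variation distance is at most $\sqrt{2(1-\alpha)}$.
\item (\cite{FKM}.) Let $\tilde c(x)$ be the average of a Lipschitz function $c$ over the ball of radius $\delta$ around $x$. For $v$ uniform on the unit sphere, $\nabla\tilde c(x)=\frac n\delta\E\{c(x+\delta v)v\}$.
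\item (\cite{Zink}.) Let $\|g_t\|\le G$, $z_1=0$ and $z_{t+1}=\Pi(z_t-g_t/(G\sqrt T))$. Then $\sum_{t\le N}\ip{g_t}{z_t-z}\le G\sqrt T$ for all $N\le T$ and $\|z\|\le1$.
\end{enumerate}

\section{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Part 1. Let $\chi$ be the square root of the density of $\xi_t$. It is absolutely continuous on $\R$, and $\int(\chi')^2=\pi^2$. Hence $\int(\chi(y)-\chi(y-\Delta))^2dy\le\pi^2\Delta^2$, so the laws of $\xi_t$ and $\xi_t+\Delta$ have affinity at least $1-\pi^2\Delta^2/2$.

Put $\Delta_t=f_t(x_t)-f'_t(x_t)$. Let $\Pr_*$ be the law of the following hybrid experiment. Round $t$ is answered with $f'_t(x_t)+\xi_t$ if $\sum_{k\le t}\Delta_k^2\le10^{-4}$, and with $f_t(x_t)+\xi_t$ otherwise.

Consider a partial transcript that leaves an amount $\beta\ge0$ of the budget $10^{-4}$ unused. We claim that its continuations under $\Pr_f$ and $\Pr_*$ have affinity at least $1-\pi^2\beta/2$. The proof is by backward induction on the length of the transcript. The next action has the same law in both experiments, so we may condition on it. If $\Delta_t^2>\beta$, the experiments coincide from then on. Otherwise the affinity is at least
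\[
\Big(1-\frac{\pi^2\Delta_t^2}2\Big)\Big(1-\frac{\pi^2(\beta-\Delta_t^2)}2\Big)\ge1-\frac{\pi^2\beta}2 ,
\]
which proves the claim. By Fact~4, the total variation distance between $\Pr_f$ and $\Pr_*$ is at most $\pi/100<0.04$.

The laws $\Pr_*$ and $\Pr_{f'}$ agree on subsets of $\mathcal K=\{\sum_t\Delta_t^2\le10^{-4}\}$. Markov's inequality now gives
\[
\Pr\nolimits_f(\mathcal E)\le\Pr\nolimits_f(\mathcal K^c)+\Pr\nolimits_*(\mathcal E\cap\mathcal K)+0.04\le10^4\,V(f,f')+\Pr\nolimits_{f'}(\mathcal E)+0.04 .
\]

Part 2. Fix $\theta$ and $i$. As a function of the transcript, $z_i$ is the same for $\theta$ and for $\theta^{(i)}$. The event $\{\theta_iz_i>0\}$ is contained in $\{\theta^{(i)}_iz_i\le0\}$. Apply Part~1 to the former event with the pair $f^\theta,f^{\theta^{(i)}}$, and average over $\theta$ and $i$. This gives $1-\E q\le\E q+0.02+0.04$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
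Part 1. The gradient of $a\sqrt{s^2+\|x-p\|^2}$ is a positive multiple of $x-p$ and has norm at most $a\le1$. Its Hessian lies between $0$ and $(a/s)I\preceq LI$. Also, $\ip x{x-p}>0$ when $\|x\|>1\ge\|p\|$. This proves the first statement.

The function $h_{p,u}$ is convex, being a partial minimum of a jointly convex function. Given $x$, take a minimizing $\lambda$ and put $p'=p+\lambda(u-p)$. Using the same $\lambda$ at any other point $x'$ gives
\[
h_{p,u}(x')\le h_{p,u}(x)+\ip{\nabla h(x-p')}{x'-x}+\frac L2\|x'-x\|^2 .
\]
A convex function with such an upper bound at every point is differentiable with an $L$-Lipschitz gradient, and here $\nabla h_{p,u}(x)=\nabla h(x-p')$. As $\|p'\|\le1$, Assumptions~\ref{as:lip} and~\ref{as:out} follow as before.

Part 2. Use $0\le h(x)\le a\|x\|$, and take $\lambda=0$ and $\lambda=1$ respectively.

Part 3. The expression being minimized is convex in $\lambda$. Its derivative at $\lambda=0$ is $\eps/160-\ip{\nabla h(x-p)}{u-p}\ge0$, so $\lambda=0$ is optimal.
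\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
By Remark~\ref{rem:ball} we may assume that $\Phi(W)<T$ and $\|u\|\le1$. Then $W>1$, $\delta\le1$ and $G\sqrt T\le12\Phi(W)<12T$. By induction, $\omega_t>0$, $\|x_t\|\le2$, $|c_t(x_t)|\le3$, $\|g_t\|\le G$ and $\eta|\ip{g_t}{z_t}|\le\frac12$.

From \eqref{eq:base} we have $1+\omega_{t+1}=(1+\omega_t)(1-\eta\ip{g_t}{\mu_t})$. Take logarithms, sum over $t$, and use $\log(1+\omega)\ge\|u\|\log\omega$. This gives
\[
\eta\sum_{t\le N}\ip{g_t}{\mu_t}\le\omega_1-\|u\|\log\omega_{N+1}.
\]
Since $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$,
\[
-\log\omega_{N+1}\le\log(48T)+\eta\sum_{t\le N}\ip{g_t}{z_t}+\frac14 .
\]
Fact~6 gives $\|u\|\sum_t\ip{g_t}{z_t}\le\sum_t\ip{g_t}u+\|u\|G\sqrt T$. Altogether,
\begin{equation}\label{eq:olo}
\sum_{t\le N}\ip{g_t}{\mu_t-u}\le2G\sqrt T\,\omega_1+\|u\|G\sqrt T\Big(2\log(48T)+\frac32\Big)\le\frac W2+60\Lambda\Phi(W)\|u\| .
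\end{equation}

For any centred random vector $v$ with $\|v\|\le1$, Assumptions~\ref{as:lip} and~\ref{as:smooth} give
\[
0\le\E_v\,c_t(x+\delta v)-c_t(x)\le\min\{\delta,L\delta^2/2\}\le\frac W{4T}.
\]
Let $\E_t$ denote expectation given the past and $c_t$, and let $\tilde c_t$ be as in Fact~5. The last display and the convexity of $\tilde c_t$ yield
\[
\E_tc_t(x_t)-c_t(u)\le\tilde c_t(\mu_t)-\tilde c_t(u)+\frac W{2T}\le\E_t\ip{g_t}{\mu_t-u}+\frac W{2T}.
\]
Summing over $t$ and applying \eqref{eq:olo} proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABRT}
{\sc J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari}, {\em Optimal strategies and minimax lower bounds for online convex games}, in COLT, 2008.

\bibitem{BJLR}
{\sc A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff}, {\em Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret}, arXiv:2611.33531, 2026.

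\bibitem{BLS}
{\sc A.~Bakhtiari, T.~Lattimore, and C.~Szepesv\'ari}, {\em Thompson sampling for bandit convex optimisation}, in COLT, 2025.

\bibitem{BGZ}
{\sc O.~Besbes, Y.~Gur, and A.~Zeevi}, {\em Non-stationary stochastic optimization}, Operations Research, 63 (2015).

\bibitem{BLE}
{\sc S.~Bubeck, Y.~T. Lee, and R.~Eldan}, {\em Kernel-based methods for bandit convex optimization}, in STOC, 2017.

\bibitem{CO}
{\sc A.~Cutkosky and F.~Orabona}, {\em Black-box reductions for parameter-free online learning in Banach spaces}, in COLT, 2018.

\bibitem{EKMW}
{\sc E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman}, {\em Regret to the best vs.\ regret to the average}, Machine Learning, 72 (2008).

\bibitem{FKM}
{\sc A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan}, {\em Online convex optimization in the bandit setting: gradient descent without a gradient}, in SODA, 2005.

\bibitem{HCL}
{\sc D.~van der Hoeven, A.~Cutkosky, and H.~Luo}, {\em Comparator-adaptive convex bandits}, in NeurIPS, 2020.

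\bibitem{Hu}
{\sc X.~Hu, L.~A. Prashanth, A.~Gy\"orgy, and C.~Szepesv\'ari}, {\em (Bandit) convex optimization with biased noisy gradient oracles}, in AISTATS, 2016.

\bibitem{JBIC}
{\sc A.~Jacobsen, D.~Baudry, S.~Ito, and N.~Cesa-Bianchi}, {\em A perturbation approach to unconstrained linear bandits}, arXiv:2603.28201, 2026.

\bibitem{JO}
{\sc K.-S. Jun and F.~Orabona}, {\em Parameter-free online convex optimization with sub-exponential noise}, in COLT, 2019.

\bibitem{Lat}
{\sc T.~Lattimore}, {\em The Pareto regret frontier for bandits}, in NeurIPS, 2015.

\bibitem{MO}
{\sc H.~B. McMahan and F.~Orabona}, {\em Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations}, in COLT, 2014.

\bibitem{ODG}
{\sc M.~Obozov, D.~Dvinskikh, and A.~Gasnikov}, {\em Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body}, arXiv:2612.49284.

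\bibitem{RH}
{\sc N.~Rajaraman and Y.~Han}, {\em The price of hidden curvature: improved lower bounds for bandit convex optimization}, arXiv:2607.18652, 2026.

\bibitem{ST}
{\sc A.~Saha and A.~Tewari}, {\em Improved regret guarantees for online smooth convex optimization with bandit feedback}, in AISTATS, 2011.

\bibitem{SNL}
{\sc A.~Sani, G.~Neu, and A.~Lazaric}, {\em Exploiting easy data in online optimization}, in NeurIPS, 2014.

\bibitem{Shamir}
{\sc O.~Shamir}, {\em On the complexity of bandit and derivative-free stochastic convex optimization}, in COLT, 2013.

\bibitem{TK}
{\sc T.~Tatarenko and M.~Kamgarpour}, {\em Minimizing regret of bandit online optimization in unconstrained action spaces}, arXiv:1806.05069, 2018.

\bibitem{Zink}
{\sc M.~Zinkevich}, {\em Online convex programming and generalized infinitesimal gradient ascent}, in ICML, 2003.

\end{thebibliography}

\end{document}
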